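\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ho}{\mathsf{H}}
\newcommand{\Be}{\mathsf{B}}
\newcommand{\Ch}{\mathsf{C}}
\bibpunct{(}{)}{;}{a}{}{,}

\begin{document}

\begin{center}
{\large\bf Adaptive Data Analysis with Dependent Samples\\ under Hoeffding, Bernstein and Chernoff Concentration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
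A sample of $n$ independent points can be used to answer on the order of $n^2$ adaptively chosen statistical queries. For dependent samples that are only known to concentrate, existing mechanisms answer $O(n)$ queries, and existing lower bounds cover only restricted families of mechanisms. We determine the optimal number of queries over all mechanisms and find that it depends on which concentration inequality holds. Suppose that sample means obey the Hoeffding, Bernstein or Chernoff inequality of $N$ independent points. At a small fixed accuracy, the optimal numbers of queries are then $\Theta(N\log N)$, $\Theta(N^{3/2})$ and $\Theta(N^2)$, respectively. One mechanism, which adds bounded noise and knows nothing about the dependence, attains all three rates. In particular, the Chernoff inequality alone gives the same rate as independence, even for samples on which approximate differential privacy does not prevent overfitting. The Hoeffding and Bernstein lower bounds hold for exchangeable samples of size $O(N)$, and they also have the optimal dependence on the accuracy $\alpha$ when $\alpha\ge N^{-1/4}$.
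\end{abstract}

\section{Introduction}

A data set is rarely used only once. An analyst looks at some statistics, chooses further statistics in the light of them, and may in this way overfit the sample. The theory of adaptive data analysis asks how many such queries can be answered accurately by a mechanism that holds the data \citep{dwork15,hardt14}. For $n$ independent points and constant accuracy, the answer is of order $n^2$. The upper bound comes from differential privacy \citep{dwork15,bassily16,dagan22}, and the lower bound from interactive fingerprinting codes \citep{steinke15}.

Samples from networks, overlapping measurements or diversity-promoting designs are not independent. What is usually known about them is a concentration inequality for sample means, with an effective sample size $N$ in place of $n$ \citep{finner92,janson04,zhang22}. For queries fixed in advance this is enough, since a union bound handles exponentially many of them. The basic question for adaptive queries is how far such an inequality can replace independence.

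Earlier work leaves this question open. \citet{freund16} introduced a model in which the dependence is arbitrary and each query is promised to be concentrated. The mechanisms known for that model answer $O(n)$ queries. \citet{rapoport25} showed that the linear rate is a barrier for restricted mechanisms, based on noise addition and subsampling. Their result does not exclude a better mechanism of another kind. Nor does it exclude better rates when the sample, like those above, satisfies a concentration inequality for every query and at every scale.

Faster rates are known under assumptions of a different type. \citet{kontorovich22} proved that differential privacy implies generalization up to an additive term. This term measures how much the law of one point changes when all the others are revealed, and it can be of constant order for well-concentrated samples. \citet{russo16} obtained a quadratic number of queries when the statistics are jointly Gaussian.

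We settle the question for the three classical forms of concentration. The optimal number of queries is of order $N\log N$ under Hoeffding's inequality, $N^{3/2}$ under Bernstein's, and $N^2$ under Chernoff's. Each rate improves on the earlier linear one, and none can be improved by any mechanism, however much computation it uses. When the only promise is that the queries asked are concentrated at a single scale, we show that the linear barrier holds for all mechanisms.

The Bernstein and Chernoff upper bounds compare two amounts of information. An answer can reveal much about the whole sample only if it also moves the posterior law of a single random point, and concentration limits the total of these movements. Mutual information was brought into adaptive data analysis by \citet{russo16}, and the effect of the answers on one point of an independent sample was studied by \citet{feldman18} and \citet{shenfeld23}. Our comparison is also related to correlation rounding \citep{raghavendra12,eldan20}. The lower bounds use the fingerprinting scores of \citet{tardos08} and \citet{steinke15}. Their new ingredient is a sample built from superposed layers that share one secret. Each layer is invisible to fixed queries, but becomes readable once the analyst knows enough about the secret, and then leaks it faster than the layer before.

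Section~\ref{sec:model} defines the model and the three classes of samples. Section~\ref{sec:analysis} states the upper and lower bounds, and Section~\ref{sec:examples} gives examples. The theorems are proved in Appendix A, and the lemmas they use in Appendix B.

\section{Adaptive queries and dependent samples}\label{sec:model}

Let $\cX$ be a finite set and let $S=(X_1,\dots,X_n)$ have an arbitrary law $\cD$ on $\cX^n$. Let $\mu$ be the average of the $n$ marginals. For $\phi:\cX\to\mathbb R$ we write
\[
\phi(S)=\frac1n\sum_{i=1}^n\phi(X_i),\qquad \mu(\phi)=\E\,\phi(S).
\]
A \emph{statistical query} is a function $\phi:\cX\to[0,1]$.

The mechanism is given $S$ but not $\cD$. The analyst knows $\cD$ but not $S$. In round $t=1,\dots,k$ the analyst chooses a statistical query $\phi_t$, which may depend on the earlier answers, and the mechanism returns a number $a_t$. Both parties may be randomized. The mechanism \emph{errs} in round $t$ if $|a_t-\mu(\phi_t)|>\alpha$. Its \emph{failure probability} is the probability that it errs in some round.

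\subsection{Three concentration classes}

Let $K_\phi(\lambda)=\log\E\exp\{\lambda(\phi(S)-\mu(\phi))\}$. For $N\ge1$ we consider the following classes of laws.
\begin{itemize}
\item[(a)] The \emph{Hoeffding class} $\Ho(N)$: for all $\phi:\cX\to[-1,1]$ and $|\lambda|\le N$,
\[
K_\phi(\lambda)\le\lambda^2/N .
\]
\item[(b)] The \emph{Bernstein class} $\Be(N)$: for all $\phi:\cX\to[-1,1]$ and $|\lambda|\le N$,
\[
K_\phi(\lambda)\le\lambda^2\mu(\phi^2)/N .
\]
\item[(c)] The \emph{Chernoff class} $\Ch(N)$: for all $\phi:\cX\to\mathbb R$,
\[
\log\E\exp\{N\phi(S)\}\le N\mu(e^\phi-1).
\]
\end{itemize}
These are the moment bounds from which the three named tail inequalities are derived. The bound in (a) extends to all real $\lambda$. Indeed $|K_\phi'|\le2$, so for $|\lambda|>N$ we have $K_\phi(\lambda)\le N+2(|\lambda|-N)\le\lambda^2/N$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, the classes are nested:
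\[
\Ch(N)\subseteq\Be(N)\subseteq\Ho(N).
\]
A sample of $n\ge N$ independent points belongs to all three.

For a class $\mathsf P$, let $k^*(\mathsf P,\alpha)$ be the largest $k$ with the following property. For every $n$ and $\cX$, some mechanism answers $k$ queries with failure probability at most $1/10$, for every law in $\mathsf P$ and every analyst.

\section{Analysis of the number of adaptive queries}\label{sec:analysis}

\subsection{Guarantees for a bounded-noise mechanism}

\subsubsection{Notation and the mechanism}

Throughout, $0<\alpha\le1$ and $M=\alpha^2N$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ hides only such constants. Logarithms are natural.

All upper bounds concern the mechanism
\begin{equation}\label{mech}
a_t=\phi_t(S)+wZ_t,\qquad w=\alpha/2,
\end{equation}
where the $Z_t$ are independent with density $f(z)=\frac32(1-|z|)_+^2$. As in \citet{dagan22}, bounded noise avoids a union bound over the noise variables. The mechanism does not use $N$ or $k$.

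\subsubsection{The Hoeffding class}

\begin{thm}\label{thm:H}
Let $\cD\in\Ho(N)$ and $0<\beta<1$. The mechanism \eqref{mech} has failure probability at most $\beta$ whenever
\begin{equation}\label{Hcond}
k\le\frac{M}{2000}\,\log\frac{M}{16\log(8k/\beta^2)} .
\end{equation}
In particular, $k^*(\Ho(N),\alpha)\ge cM\log M$ when $M\ge C$.
\end{thm}

The proof shows that the analyst needs on the order of $M$ queries to double its information about the sample, and on the order of $\log M$ doublings to overfit. It uses concentration only for queries that the analyst may ask, and it does not use their linearity. The theorem therefore also holds in the model of \citet{freund16}, for arbitrary real statistics with tails bounded by $2\exp(-Nx^2/4)$.

\subsubsection{The Chernoff class}

\begin{thm}\label{thm:C}
Let $\cD\in\Ch(N)$. The mechanism \eqref{mech} has failure probability at most
\[
\frac{C}{M}\Big(\log(2k)+\frac kM\Big).
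\]
In particular, $k^*(\Ch(N),\alpha)\ge\lfloor c\,\alpha^4N^2\rfloor$.
\end{thm}

This is the rate known for $N$ independent points, including its dependence on $\alpha$. The proof shows that the answers carry $O(k/M)$ bits of information about $S$, so that the information grows only linearly.

\subsubsection{The Bernstein class}

\begin{thm}\label{thm:B}
Let $\cD\in\Be(N)$. The mechanism \eqref{mech} has failure probability at most
\[
\frac{C}{\min\{M,\sqrt N\}}\Big(\log(2k)+\frac kM\Big).
\]
In particular, $k^*(\Be(N),\alpha)\ge\lfloor c\min\{\alpha^4N^2,\alpha^2N^{3/2}\}\rfloor$.
\end{thm}

The Chernoff condition controls the posterior law of one point in relative entropy, whereas the Bernstein condition controls it only in Hellinger distance. Hellinger distance barely registers further information about a point whose posterior density is already large. Such points are harmless until they make up a fraction $N^{-1/2}$ of the sample, and this produces the exponent $3/2$.

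\subsection{Lower bounds for arbitrary mechanisms}

\begin{thm}\label{thm:lower}
Let $N\ge C$, $N^{-1/4}\le\alpha\le1/400$ and $n=\lceil21N\rceil$. Consider either of the two cases
\[
\mathsf P=\Ho(N),\ \ k=\lceil C\alpha^2N\log N\rceil
\qquad\text{or}\qquad
\mathsf P=\Be(N),\ \ k=\lceil C\alpha^2N^{3/2}\rceil .
\]
There is a finite set $\cX$ with the following property. For every mechanism on $\cX^n$, some exchangeable law in $\mathsf P$ and some analyst make it err within $k$ rounds with probability at least $1/3$.
\end{thm}

Under the hard laws, \emph{every} query is as concentrated as the corresponding inequality guarantees for about $n/21$ independent points. The mechanism may inspect each query on the whole domain, and it may discard, reweight or cluster the sample points as it likes.

For the Chernoff class we use the information-theoretic lower bound of \citet{steinke15}, in the following form. On a large enough finite domain, for every mechanism given $n$ independent, identically distributed points, some distribution and some analyst cause an error larger than $1/10$ within $Cn^2$ queries, with probability larger than $1/10$. Combining this with Theorems~\ref{thm:H}--\ref{thm:lower} gives our main result.

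\begin{thm}\label{thm:main}
For $N\ge C$ and $N^{-1/4}\le\alpha\le1/400$,
\begin{align*}
k^*(\Ho(N),\alpha)&\asymp\alpha^2N\log N,\\
k^*(\Be(N),\alpha)&\asymp\alpha^2N^{3/2},\\
c\,\alpha^4N^2\le k^*(\Ch(N),\alpha)&\le CN^2 .
\end{align*}
\end{thm}

\subsection{Concentration at a single scale}

A query is \emph{$(\varepsilon,\gamma)$-concentrated} if $\PP(|\phi(S)-\mu(\phi)|>\varepsilon)\le\gamma$. \citet{rapoport25} assume only that the queries asked have this property. One step of the construction for Theorem~\ref{thm:lower} gives a lower bound in their setting with no restriction on the mechanism.

\begin{thm}\label{thm:single}
Let $0<\varepsilon,\gamma<1/2$, and let $n$ be a multiple of $\lceil200/\varepsilon\rceil$. There is a finite set $\cX$ with the following property. For every mechanism on $\cX^n$, some law and some analyst cause an error larger than $1/200$ with probability at least $1/5$, using at most $C\varepsilon^{-2}\log(1/(\varepsilon\gamma))$ queries, all of them $(\varepsilon,\gamma)$-concentrated.
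\end{thm}

For fixed $\varepsilon$ and $\gamma=e^{-c\varepsilon^2n}$ this is $O(n)$ queries. The extra logarithmic factor in Theorem~\ref{thm:H} is therefore a real benefit of concentration at all scales.

\subsection{Remarks}

The following informal calculation explains the first two rates; the proofs do not rely on it. Let $\varepsilon(b)$ be the fraction of the sample that $b$ bits of information can single out. It is about $\sqrt{b/N}$ in the Hoeffding class and about $b/N$ in the Bernstein class. If these points all respond to a query in the same way, they shift its mean by $\varepsilon(b)$, in addition to the usual fluctuation of order $N^{-1/2}$. Against noise of size $\alpha$, the information then grows as
\[
\frac{db}{dk}\approx\frac1{\alpha^2}\Big(\frac1N+\varepsilon(b)^2\Big).
\]
In the Hoeffding class, $b$ grows exponentially on the time scale $\alpha^2N$. In the Bernstein class, it grows linearly up to $\sqrt N$ and then blows up, at a time of order $\alpha^2N^{3/2}$.

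A mechanism could try to detect points that act together and ignore them. To prevent this, the lower bound hides each informative group of points among many uninformative groups that behave in the same way.

\section{Examples}\label{sec:examples}

The following samples belong to the Chernoff class. Theorem~\ref{thm:C} applies to each of them without the mechanism knowing the dependence structure.

\textbf{Dependency graphs and shared sources.} Suppose that $S$ has a dependency graph with fractional chromatic number $r$ \citep{janson04}, or that its points are functions of independent variables, each of which affects at most $r$ points \citep{finner92}. In both cases, generalized H\"older inequalities give
\[
\E\prod_ie^{\phi(X_i)/r}\le\prod_i\big(\E e^{\phi(X_i)}\big)^{1/r}.
\]
Hence $\cD\in\Ch(n/r)$.

\textbf{Determinantal samples.} Let $V$ be an $|\cX|\times n$ matrix with orthonormal columns, and select a set $S$ of $n$ rows with probability $\det(V_S)^2$. By the Cauchy--Binet formula,
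\[
\E e^{n\phi(S)}=\det\big(V^{T}\mathrm{diag}(e^\phi)V\big)\le\exp\{n\mu(e^\phi-1)\}.
\]
Hence $\cD\in\Ch(n)$.

\textbf{A sample on which privacy does not generalize.} Let $n$ be even, let $q>n$ be prime, and let $X_i=(i,P(i))$, where $P$ is a uniformly random polynomial of degree less than $n/2$ over $\mathbb F_q$. Each half of the sample consists of independent points, so $\cD\in\Ch(n/2)$ by the Cauchy--Schwarz inequality. Two possible samples differ in more than $n/2$ places. The propose--test--release method \citep{lei09} can therefore output $P$ with high probability while being $(\epsilon,e^{-c\epsilon n})$-differentially private. The indicator of the graph of $P$ has sample mean $1$ and population mean $1/q$. Thus Theorem~\ref{thm:C} cannot be obtained from a general transfer theorem for approximate privacy.

\section{Conclusion and future directions}

At fixed accuracy, the three classical concentration inequalities all support exponentially many queries chosen in advance. For adaptive queries they give three different optimal rates, and only the Chernoff inequality fully replaces independence.

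Several questions remain. We have not determined the dependence on $\alpha$ in the Chernoff class, or proved matching lower bounds for $\alpha<N^{-1/4}$. Theorems~\ref{thm:C} and~\ref{thm:B} do not give exponentially small failure probabilities. Our hard instances use very large domains and an inefficient analyst. Finally, it would be interesting to find the optimal rate when all functions with bounded differences are assumed to concentrate.

\section*{Appendix A}

In the upper bounds we condition on the analyst's coins and so take the analyst to be deterministic. We write $H_t=(a_1,\dots,a_t)$.

\subsubsection*{Proof of Theorem \ref{thm:H}}

Two shifts of $f$ have different supports, so we compare them with a slightly wider density. For $0<\theta\le1$ let
\[
g_\theta(z)=\frac{f(z)+\theta e^{2-|z|}}{1+2e^2\theta},\qquad f_y(z)=f(z-y),\qquad\psi(y)=\min\{|y|^5,y^2\}.
\]

\begin{lem}\label{lem:shift}
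For every real $y$,
\[
\KL(f_y\|g_\theta)\le17\theta+27y^2+81\psi(y)/\theta .
\]
For $|y|\le1$, the same bound holds for $\log\int f_y^2/g_\theta$.
\end{lem}

Let $u=\log(8k/\beta^2)$ and $\theta_t=(16u/M)(1+2000/M)^{t-1}$. Condition \eqref{Hcond} gives $\theta_t\le1$ for $t\le k$, and by induction
\begin{equation}\label{rec}
M\theta_t/16=u+125\sum_{s<t}\theta_s .
\end{equation}
Let $\Delta_t=\phi_t(S)-\mu(\phi_t)$, and let $G_t$ be the event that $|\Delta_s|\le w\sqrt{\theta_s}$ for all $s\le t$. This event is determined by $(S,H_{t-1})$. On $G_k$ every error is at most $2w=\alpha$, so it suffices to show that $\PP(G_k^c)\le\beta$.

Define a second law $\mathbb Q$ under which $S\sim\cD$ and, given the past, $(a_t-\mu(\phi_t))/w$ has density $g_{\theta_t}$. Under $\mathbb Q$ the queries are independent of $S$, so
\[
\mathbb Q\big(|\Delta_t|>w\sqrt{\theta_t}\big)\le2e^{-Nw^2\theta_t/4}=2e^{-M\theta_t/16}.
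\]
The density of $\PP$ with respect to $\mathbb Q$ on $(S,H_t)$ is
\[
\Lambda_t=\prod_{s\le t}\frac{f((a_s-\phi_s(S))/w)}{g_{\theta_s}((a_s-\mu(\phi_s))/w)} .
\]
On $G_t$, Lemma~\ref{lem:shift} with $y=\Delta_t/w$ shows that the $t$th factor has conditional $\PP$-mean at most $e^{125\theta_t}$. Hence $1_{G_t}\Lambda_t\exp(-125\sum_{s\le t}\theta_s)$ is a nonnegative $\PP$-supermartingale that starts at $1$. With probability at least $1-\beta/2$ it never exceeds $2/\beta$.

Suppose that it never does, and that $t$ is the first index at which $G_t$ fails. Then
\[
\Lambda_{t-1}\le\frac2\beta\exp\Big(125\sum_{s<t}\theta_s\Big)\qquad\text{and}\qquad|\Delta_t|>w\sqrt{\theta_t}.
\]
By a change of measure and \eqref{rec}, these two inequalities hold together with $\PP$-probability at most $(4/\beta)e^{-u}=\beta/(2k)$. Summing over $t$ gives $\PP(G_k^c)\le\beta$.

For $\beta=1/10$ and large $M$, the value $k=\lfloor M\log M/4000\rfloor$ satisfies \eqref{Hcond}. \qed

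\subsubsection*{Proof of Theorem \ref{thm:C}}

The main step bounds the information in one answer by the movement of a posterior mean. Here we need only the case $W=Y$. The general case is used for Theorem~\ref{thm:B}.

\begin{lem}\label{lem:move}
Let $Y,W$ be bounded random variables with $|Y-W|\le\eta$. Let $Z$ have density $f$ and be independent of $(Y,W)$. Then
\[
I(Y;Y+Z)\le C\Big(\sqrt{\Var\big(\E[W\mid Y+Z]\big)}+\eta^2\Big).
\]
\end{lem}

We also need three consequences of the variational formula for relative entropy. Part (a) is the argument of \citet{russo16}. The inequality in part (b) is known as entropic independence \citep{anari22}.

\begin{lem}\label{lem:dual}
Let $R$ be a random variable defined jointly with $S$. Let $X$ be the point of $S$ at an independent uniform index, and let $\nu$ be the conditional law of $X$ given $R$.
\begin{itemize}
\item[(a)] If $\cD\in\Ho(N)$ and the queries $\phi_1,\dots,\phi_k$ are determined by $R$, then
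\[
\PP\Big(\max_t|\phi_t(S)-\mu(\phi_t)|>w\Big)\le\frac{32}{M}\big(I(S;R)+\log(2k)\big).
\]
\item[(b)] If $\cD\in\Ch(N)$, then $\E\,\KL(\nu\|\mu)\le I(S;R)/N$.
\item[(c)] If $\cD\in\Be(N)$, then $\E\int(\sqrt{d\nu/d\mu}-1)^2d\mu\le4I(S;R)/N$.
\end{itemize}
\end{lem}

Let $I=I(S;H_k)$, which is finite because $\cX$ is finite. Let $\nu_t$ be the law of $X$ given $H_t$. Then $\E[\phi_t(S)\mid H_t]=\nu_t(\phi_t)$. Put
\[
D_t^2=\E\big[(\nu_t(\phi_t)-\nu_{t-1}(\phi_t))^2\mid H_{t-1}\big].
\]
Pinsker's inequality, the chain rule and Lemma~\ref{lem:dual}(b) give
\[
\sum_t\E D_t^2\le\sum_t\E\,\KL(\nu_t\|\nu_{t-1})=I(X;H_k)=\E\,\KL(\nu_k\|\mu)\le I/N .
\]
Given $H_{t-1}$, the answer $a_t$ depends on $S$ only through $\phi_t(S)$. Apply Lemma~\ref{lem:move} conditionally on $H_{t-1}$, with $Y=W=\phi_t(S)/w$ and $\eta=0$. By the Cauchy--Schwarz inequality,
\[
I=\sum_tI(S;a_t\mid H_{t-1})\le\frac Cw\sum_t\E D_t\le\frac Cw\sqrt{\frac{kI}{N}} .
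\]
Therefore $I\le Ck/M$. The noise is at most $w$ in absolute value, so Lemma~\ref{lem:dual}(a) gives the stated failure probability. Since $\log(2k)\le2\sqrt k$, this probability is at most $1/10$ when $k\le cM^2$. \qed

\subsubsection*{Proof of Theorem \ref{thm:B}}

Let $\eta=N^{-1/2}$. For the analysis only, we halt the interaction when too many sample points have a large posterior density.

We define records $R_0,R_1^-,R_1,R_2^-,\dots,R_k$ recursively, starting from the empty record. Let $\rho_t$ and $\rho_t^-$ be the densities, with respect to $\mu$, of the law of $X$ given $R_t$ and given $R_t^-$. If the interaction has not halted before round $t$, put
\[
B_t=\{x:\rho_{t-1}(x)>4\},\qquad E_t=\{1_{B_t}(S)>\eta\}.
\]
The interaction halts if $E_t$ occurs or if $\PP(E_t\mid R_{t-1})>1/2$. The record $R_t^-$ consists of $R_{t-1}$ and the indicator of halting. If there is no halt, $R_t$ also contains $a_t$. After a halt the record does not change.

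For each $x$, the densities form a martingale along this sequence of records. Let $I=I(S;R_k)$. By Lemma~\ref{lem:dual}(c),
\begin{equation}\label{Gamma}
\Gamma:=\E\int(\sqrt{\rho_k}-1)^2d\mu=2-2\,\E\int\sqrt{\rho_k}\,d\mu\le4I/N .
\end{equation}

\emph{The probability of halting.} Let $\tau_x$ be the first $t$ with $\rho_t(x)>4$. The function $(\sqrt v-1)^2$ is convex, and it is at least $v/4$ for $v\ge4$. Optional stopping gives
\[
\PP(\tau_X\le k)=\int\E\big[\rho_{\tau_x}(x)1\{\tau_x\le k\}\big]d\mu(x)\le4\Gamma .
\]
Let $E$ be the event that the interaction halts in a round $t$ in which $E_t$ occurs. In every round, the conditional probability of halting is at most twice that of $E_t$. Thus $\PP(\text{halt})\le2\PP(E)$. The index of $X$ is independent of $(S,R_k)$, so $\eta\PP(E)\le\PP(\tau_X\le k)$. It follows that
\begin{equation}\label{halt}
\PP(\text{halt})\le8\Gamma/\eta\le32I/\sqrt N .
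\end{equation}

\emph{The information in the record.} Condition on a value of $R_t^-$ with no halt. The event of not halting in round $t$ had conditional probability at least $1/2$. Hence $\rho_t^-\le2\rho_{t-1}\le8$ outside $B_t$.

Let $W_t=(\phi_t1_{B_t^c})(S)$, so that $|\phi_t(S)-W_t|\le\eta$. Let $D_t^2$ be the conditional variance of $\E[W_t\mid R_t]$. With all expectations conditional on $R_t^-$,
\begin{align*}
D_t^2&=\E\Big(\int_{B_t^c}\phi_t(\rho_t-\rho_t^-)\,d\mu\Big)^2
\le4\int_{B_t^c}\E\Big(\sqrt{\rho_t}-\sqrt{\rho_t^-}\Big)^2d\mu\\
&=8\int_{B_t^c}\sqrt{\rho_t^-}\Big(\sqrt{\rho_t^-}-\E\sqrt{\rho_t}\Big)d\mu
\le24\int\Big(\sqrt{\rho_t^-}-\E\sqrt{\rho_t}\Big)d\mu .
\end{align*}
The first inequality is Cauchy--Schwarz, together with $\int(\sqrt{\rho_t}+\sqrt{\smash[b]{\rho_t^-}})^2d\mu\le4$. The last one uses $\rho_t^-\le8$ on $B_t^c$ and the nonnegativity of the integrand.

Set $D_t=0$ once the interaction has halted. The square roots of the densities form a supermartingale along the whole sequence of records. Summing over $t$ and using \eqref{Gamma}, we get
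\[
\sum_t\E D_t^2\le12\Gamma\le48I/N .
\]
In the chain rule for $I$, the halting indicators contribute at most their joint entropy, which is at most $\log(k+1)$. For each answer we apply Lemma~\ref{lem:move} to $\phi_t(S)/w$ and $W_t/w$. This gives
\[
I\le\log(k+1)+\frac Cw\sqrt{\frac{kI}N}+\frac{Ck\eta^2}{w^2},
\qquad\text{so}\qquad I\le2\log(k+1)+\frac{Ck}{M} .
\]

\emph{Accuracy.} If there is no halt, the interaction is the original one. The queries answered before a halt are determined by $R_k$, and we replace the others by $0$. The stated failure probability now follows from \eqref{halt} and Lemma~\ref{lem:dual}(a).

Finally, let $m=\min\{M,\sqrt N\}$ and $1\le k\le cMm$. Then $1\le M\le m^2$, so $\log(2k)\le3k^{1/3}\le3c^{1/3}m$. For small $c$ the failure probability is at most $1/10$. \qed

\subsubsection*{Proof of Theorem \ref{thm:lower}}

Call a mechanism \emph{blind} if it sees neither the sample nor the queries, and in each round receives only the vector of values of the query on the $n$ sample points. The one-time-pad argument of \citet{hardt14} and \citet{steinke15} reduces the problem to blind mechanisms.

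\begin{lem}\label{lem:blind}
Let $(U_1,\dots,U_n)$ be a sample from a finite set $\cU$, with distinct entries except with probability $\delta$. Suppose that an analyst asking $\{0,1\}$-valued queries makes every blind mechanism err within $k$ rounds with probability at least $p$. Let $\cX=\cU\times\{0,1\}^k$. Then for every mechanism on $\cX^n$ there are an injection $\iota:\cU\to\cX$ and an analyst that make it err within $k$ rounds on the sample $(\iota(U_i))_{i\le n}$, with probability at least $p-\delta$.
\end{lem}

An injection preserves exchangeability and membership in the three classes. From now on the mechanism is blind. We extend it to any number of rounds by letting it answer $0$ after round $k$. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly over $\alpha$ and the mechanism.

\emph{Step 1: the law of the sample.} Let $\kappa=200\alpha\le1/2$ and $b_\ell=2^\ell b_0$, where
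\[
\begin{array}{lll}
b_0=\lceil30\log n\rceil, & \varepsilon_\ell=\frac1{20}\sqrt{b_\ell/n} & \text{in the Hoeffding case},\\[4pt]
b_0=\lceil\sqrt n\,\rceil, & \varepsilon_\ell=\frac1{20}\,b_\ell/n & \text{in the Bernstein case}.
\end{array}
\]
Let $L$ be the first index with $\varepsilon_L\ge\kappa$, so that $L=O(\log n)$. For $0\le\ell<L$ and $1\le r\le n$, let
\[
m_{\ell,r}=200\,r^2\lceil\kappa/\varepsilon_\ell\rceil .
\]
Let $A=2^{4b_L}$, and draw a secret $J=(J_1,\dots,J_n)$ uniformly from $\cJ=[A]^n$. Given $J$, the sample points are independent with a common law $\nu_J$. A point has one of three types.
\begin{itemize}
\item With probability $1/2$ it is a \emph{base point} $(i,J_i)$, with $i$ uniform in $[n]$.
\item With probability $\kappa$ it is a \emph{list point}. It has independent uniform labels $c_{\ell,r}\in[m_{\ell,r}]$, one for each pair $(\ell,r)$. Its \emph{level} is the least $\ell$ such that $c_{\ell,r}=1$ for some $r$, or $L$ if there is no such $\ell$. A point of level $\ell$ also carries a list of $2^{b_\ell}$ elements of $\cJ$. One uniformly chosen entry of the list equals $J$. The other entries, called \emph{fillers}, are independent and uniform.
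\item Otherwise it is \emph{blank}.
\end{itemize}
Each point also has an independent uniform tag in $[n^3]$, which our queries ignore. The points are then distinct with probability at least $1-1/n$.

\begin{lem}\label{lem:class}
For large $N$, this law belongs to $\Ho(N)$ in the Hoeffding case and to $\Be(N)$ in the Bernstein case.
\end{lem}

The analyst will try to find sets $\cK_0\supseteq\dots\supseteq\cK_L$ that contain $J$ and satisfy
\begin{equation}\label{dens}
|\cK_\ell|\le4^{-b_\ell}|\cJ| .
\end{equation}

\emph{Step 2: the first set.} This step uses only the base points.

\begin{lem}\label{lem:first}
Using $T_0=\lceil1000\alpha^2nb_0\rceil$ queries that are $\{0,1\}$-valued and vanish off the base points, the analyst can compute a set $\cK_0$ with the following property. With probability $1-o(1)$, either the mechanism errs, or $\cK_0$ contains $J$ and satisfies \eqref{dens}.
\end{lem}

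The analyst gives up if $\cK_0$ violates \eqref{dens}.

\emph{Step 3: refining the set.} We use the following version of an interactive fingerprinting code, which we call an \emph{$(m,b)$-trial}. Its symbols are $m-1$ \emph{decoys}, named $2,\dots,m$, and $4^b$ \emph{cells}. One of the cells is the true cell. The analyst does not know which, but in the analysis we name it $1$.

The trial lasts at most $T=10^6m^2b$ rounds. All symbols start active, with score $0$. Round $t$ proceeds as follows.
\begin{itemize}
\item[(i)] Draw $p_t$ uniformly from $[0,1]$. Each active symbol $z$ receives an independent Bernoulli$(p_t)$ value $v_t(z)$. Inactive symbols receive $0$.
\item[(ii)] A responder sees $v_t(1),\dots,v_t(m)$, in a hidden uniformly random order that is fixed for the whole trial. It returns $F_t\in[0,1]$.
\item[(iii)] Each active symbol $z$ adds $F_t(v_t(z)-p_t)$ to its score. A decoy whose score exceeds $\sqrt{2Tb}$ becomes inactive. If the score of a cell exceeds $\sqrt{2Tb}$, one such cell is \emph{accused} and the trial ends.
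\end{itemize}
Call round $t$ \emph{off} if $|F_t-\frac1m\sum_{j=1}^mv_t(j)|>1/100$.

\begin{lem}\label{lem:trial}
For every responder, the probability that a false cell is accused is at most $e^{-2b}$. The probability that no cell is accused and no round is off is at most $1/2$.
\end{lem}

Given $\cK_\ell$ with $\ell<L$, the analyst divides it into $4^{b_\ell}$ cells of size at most $4^{-b_{\ell+1}}|\cJ|$, some possibly empty. The true cell is the one that contains $J$. The analyst runs $(m_{\ell,r},b_\ell)$-trials for $r=1,2,\dots$ until a cell is accused, and takes that cell as $\cK_{\ell+1}$. It gives up if all $n$ trials end without an accusation.

In round $t$ of trial $(\ell,r)$, the query vanishes off the list points. On a list point with $c_{\ell,r}=j\ge2$ it equals $v_t(j)$. On a list point with $c_{\ell,r}=1$, it finds the first list entry that lies in $\cK_\ell$ and returns the value of that entry's cell, or $0$ if there is no such entry. The analyst takes $F_t$ to be $a_t/\kappa$, clipped to $[0,1]$.

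Write $m=m_{\ell,r}$. The population mean of this query, divided by $\kappa$, is within $1/m$ of $\frac1m\sum_{j\le m}v_t(j)$. Since $\alpha/\kappa+1/m\le1/100$, the mechanism errs in every round that is off.

\emph{Step 4: the last query.} Given $\cK_L$, the analyst draws a fair bit $\xi$. The last query equals $\xi$ on list points whose list misses $\cK_L$, and $0$ elsewhere. Under $\mu$ every list entry is uniform, so by \eqref{dens} a list meets $\cK_L$ with probability at most $2^{-b_L}$. The population mean is therefore $0$ if $\xi=0$, and at least $\kappa/2=100\alpha$ if $\xi=1$. If $J\in\cK_L$, the query vanishes on the whole sample. The mechanism then learns nothing about $\xi$ and errs with probability at least $1/2$.

\emph{Step 5: the probability of error.} Consider first an \emph{ideal} interaction, in which the values shown to the mechanism are computed with all fillers deleted from the lists. Errors are still measured against the true population means.

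Before trial $(\ell,r)$, the ideal interaction does not depend on the labels $c_{\ell,r}$ of the sample points. These labels are independent and uniform, so their joint law is invariant under permutations of $[m_{\ell,r}]$. Condition on $J$ and on the earlier rounds, and suppose that $J\in\cK_\ell$. A list point with label $j$ then shows the value $v_t(j)$, also when $j=1$. Thus the mechanism acts as a responder, and Lemma~\ref{lem:trial} applies.

Stop the ideal interaction at the first error, or when the analyst gives up, or when it selects a set that does not contain $J$. By Lemmas~\ref{lem:first} and~\ref{lem:trial}, the probability of stopping for one of the last two reasons is at most
\[
o(1)+n\sum_\ell e^{-2b_\ell}+L2^{-n}=o(1).
\]
By Step 4, an error therefore occurs with probability at least $1/2-o(1)$.

Trial $(\ell,r)$ is started with probability at most $2^{1-r}$, and $m_{\ell,r}\le400r^2\kappa/\varepsilon_\ell$. The expected number of rounds is thus at most
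\[
T_0+1+\sum_{\ell<L}\sum_r2^{1-r}10^6m_{\ell,r}^2b_\ell
\le C\alpha^2\Big(nb_0+\sum_{\ell<L}\frac{b_\ell}{\varepsilon_\ell^2}\Big).
\]
In the Hoeffding case $b_\ell/\varepsilon_\ell^2=400n$, and the bound is $C\alpha^2n\log n$. In the Bernstein case $b_\ell/\varepsilon_\ell^2=400n^2/b_\ell$, and the bound is $C\alpha^2n^{3/2}$. Take $k$ to be at least ten times this bound. By Markov's inequality, an error occurs within $k$ rounds with probability at least $2/5-o(1)$.

Finally, run the real and ideal interactions with the same randomness. They agree unless, for some $\ell$, a list of length at most $2^{b_\ell}$ has a filler in the set $\cK_\ell$ used by the ideal interaction. Given the types, the labels and the ideal interaction, the fillers are uniform. By \eqref{dens}, a disagreement has probability at most $n\sum_\ell2^{-b_\ell}=o(1)$. Lemma~\ref{lem:blind} completes the proof. \qed

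\subsubsection*{Proof of Theorem \ref{thm:main}}

When $\alpha\ge N^{-1/4}$, we have $\sqrt N\le M\le N$ and $\alpha^4N^2\ge\alpha^2N^{3/2}$. The lower estimates on $k^*$ follow from Theorems~\ref{thm:H}--\ref{thm:B}. The upper estimates follow from Theorem~\ref{thm:lower}, and from the bound of \citet{steinke15} applied to $\lceil N\rceil$ independent points. \qed

\subsubsection*{Proof of Theorem \ref{thm:single}}

Let $m=\lceil200/\varepsilon\rceil$ and $b=\lceil\log_2(1/(\varepsilon\gamma))\rceil\ge3$. Draw $J$ uniformly from $[4^b]$. The sample consists of the distinct points $(1,J),\dots,(n,J)$ in uniformly random order. Give a point $(i,j)$ the label in $[m]$ that is congruent to $i$ modulo $m$.

The analyst runs one $(m,b)$-trial whose cells are the singletons of $[4^b]$, with $F_t$ equal to the clipped answer. A point $(i,j)$ with label $1$ receives the value of the cell $\{j\}$. Any other point receives the value of the decoy named by its label. The sample and population means of each such query differ by at most $1/m\le\varepsilon$.

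A blind mechanism acts as a responder, and an off round implies an error larger than $1/200$. By Lemma~\ref{lem:trial}, with probability at least $1/2-e^{-6}$, either there is such an error or $\{J\}$ is accused.

If $\{j_0\}$ is accused, the analyst asks the query $(i,j)\mapsto\xi1\{j\ne j_0\}$ for a fair bit $\xi$. For each fixed $j_0$ and $\xi$, this query is $(4^{-b},4^{-b})$-concentrated. When $j_0=J$ it vanishes on the sample, and so causes an error with probability at least $1/2$. The total probability of error is at least $(1/2-e^{-6})/2>1/5$. Now apply Lemma~\ref{lem:blind}, whose construction does not change the sample or population mean of any query. \qed

\section*{Appendix B}

\subsubsection*{Proof of Lemma \ref{lem:shift}}

Suppose first that $|y|\le1$. From $f_y^2=(f_y-f)^2+f(2f_y-f)$ we obtain
\[
\frac{f_y^2}{f+\theta}\le\frac{(f_y-f)^2}{f+\theta}+2f_y-f+\theta1\{f>0\}.
\]
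The last three terms integrate to $1+2\theta$.

Let $h(z)=(1-|z|)_+$, so that $|f_y-f|\le\frac32|y|(2h+|y|)$. Where $h\ge|y|$, the first term is at most $\frac{27}2y^2$, and its integral is at most $27y^2$. Where $h<|y|$, we have $|f_y-f|\le\frac92y^2$, and the difference vanishes outside a set of length $4|y|$. This part contributes at most $81|y|^5/\theta$. On the support of $f_y$ we have $g_\theta\ge(f+\theta)/(1+15\theta)$. Hence
\[
\int f_y^2/g_\theta\le(1+15\theta)\big(1+2\theta+27y^2+81|y|^5/\theta\big).
\]
Both claims follow for $|y|\le1$, because $\KL(f_y\|g_\theta)\le\log\int f_y^2/g_\theta$.

If $|y|>1$, then on the support of $f_y$ we have $\log(f_y/g_\theta)\le\log(24/\theta)+|y|-1\le4y^2/\theta$. \qed

\subsubsection*{Proof of Lemma \ref{lem:move}}

Subtract the same constant from $Y$ and $W$ so that $\E W=0$. Write
\[
V=Y+Z,\qquad\widehat W=\E[W\mid V],\qquad D^2=\E\widehat W^2,\qquad\theta=D+\eta^2 .
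\]
Since $|V-W|\le1+\eta$, we have
\begin{equation}\label{escape}
|\widehat W|\ge|V|-1-\eta .
\end{equation}
In particular, $\|V\|_2\le D+1+\eta$. If $\theta\ge1$, the Gaussian bound on differential entropy gives
\[
I(Y;V)\le\tfrac12\log\big(2\pi e(D+1+\eta)^2\big)+\log\tfrac32\le C\theta .
\]

Now let $\theta<1$. Because $\E WZ=0$,
\[
\E W^2=\E[\widehat WV]-\E[W(Y-W)]\le3D+\eta\|W\|_2 .
\]
Thus $\E W^2\le6D+\eta^2$ and $\E Y^2\le12\theta$. If $\theta=0$, then $Y=0$ and we are done.

Suppose that $|Y|\ge2\eta$, and put $s=\min\{|Y|,1\}/4$. Given $Y$, the event $\mathrm{sign}(Y)Z\ge1-s$ has probability $s^3/2$. On this event, \eqref{escape} gives $|\widehat W|\ge|Y|/4$. Hence
\[
D^2\ge\E\big[\psi(Y)1\{|Y|\ge2\eta\}\big]/2048,
\qquad\text{and so}\qquad
\E\psi(Y)\le2048D^2+32\eta^5\le C\theta^2 .
\]
By Lemma~\ref{lem:shift}, $I(Y;V)\le\E\,\KL(f_Y\|g_\theta)\le C\theta$. \qed

\subsubsection*{Proof of Lemma \ref{lem:dual}}

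Fix a value of $R$. Let $Q$ be the conditional law of $S$, and put $d=\KL(Q\|\cD)$ and $\rho=d\nu/d\mu$. The average of $d$ over $R$ is $I(S;R)$, and $\E_Q\phi(S)=\nu(\phi)$. We use the Donsker--Varadhan inequality
\[
\E_QF\le d+\log\E_\cD e^F .
\]

(a) Let $\Delta_t=\phi_t(S)-\mu(\phi_t)$. Integrating the Hoeffding bound over a centered Gaussian $\lambda$ of variance $N/4$ gives $\E_\cD e^{N\Delta_t^2/8}\le\sqrt2$. The choice $F=N\max_t\Delta_t^2/8$ then yields
\[
\E_Q\max_t\Delta_t^2\le8(d+\log(2k))/N .
\]
Average over $R$ and apply Markov's inequality.

(b) Take $F=N\phi(S)$ with $\phi=\log\rho$, passing to a limit where $\rho=0$. Since $\mu(e^\phi-1)=0$, we get $N\,\KL(\nu\|\mu)\le d$.

(c) Take $F=N(\phi(S)-\mu(\phi))$ with $\phi=(\rho-1)/(2(\rho+1))$. Then
\[
\frac dN\ge\nu(\phi)-\mu(\phi)-\mu(\phi^2)\ge\frac14\int\frac{(\rho-1)^2}{\rho+1}\,d\mu\ge\frac14\int(\sqrt\rho-1)^2d\mu .
\]
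Averaging over $R$ proves (b) and (c). \qed

\subsubsection*{Proof of Lemma \ref{lem:blind}}

Draw a uniform permutation $\pi$ of $\cU$ and independent uniform pads $r_u\in\{0,1\}^k$ for $u\in\cU$. Put $\iota(u)=(\pi(u),r_u)$. When the given analyst asks $\phi_t$, the new analyst asks
\[
(v,r)\mapsto e_t(v)\oplus r_t,\qquad\text{where }e_t(\pi(u))=\phi_t(u)\oplus r_{u,t}.
\]
The new query takes the value $\phi_t(u)$ at $\iota(u)$.

Condition on a sample with distinct entries. Its image consists of distinct uniform names and independent uniform pads. The entries of $e_t$ at these names are determined by the pads and the values $\phi_t(U_i)$. Every other entry is masked by a fresh pad bit, so these entries are uniform and independent of $\phi_t$ and of the earlier rounds.

A blind mechanism can therefore simulate the view of the given mechanism. Averaged over $\iota$, the probability of an error is at least $p-\delta$, and some fixed $\iota$ attains this. \qed

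\subsubsection*{Proof of Lemma \ref{lem:class}}

Fix $\phi$ with $|\phi|\le1$, and let $s=\mu(\phi^2)$. Put $s_*=s$ in the Bernstein case and $s_*=1$ in the Hoeffding case. Write
\[
\nu_J(\phi)-\mu(\phi)=V+W,\qquad W=\sum_{\ell\le L}W_\ell ,
\]
where $V$ is the contribution of the base points and $W_\ell$ that of the list points of level $\ell$. All these variables have mean zero, and $|W|\le2$.

The variable $V$ is $1/(2n)$ times a centered sum of $n$ independent terms in $[-1,1]$. Their second moments add up to at most $2ns$. Hence
\begin{equation}\label{V}
\log\E e^{\lambda V}\le\lambda^2s/(2n)\qquad(|\lambda|\le n).
\end{equation}

Let $\omega_\ell$ be the probability that a point is a list point of level $\ell$. Then $\omega_\ell\le\kappa\sum_r1/m_{\ell,r}\le\varepsilon_\ell$ for $\ell<L$, and $\omega_L\le\kappa\le\varepsilon_L$. Since $\varepsilon_{\ell+1}\ge\sqrt2\,\varepsilon_\ell$, we have
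\[
\sum_{i\le\ell}|W_i|\le7\varepsilon_\ell .
\]
Under $\mu$, conditioned on level $\ell$, the $2^{b_\ell}$ list entries are independent and uniform. Let $h_i(j)$ be the centered conditional mean of $\phi$ under this law, given that entry $i$ equals $j$. Then $W_\ell=\omega_\ell2^{-b_\ell}\sum_ih_i(J)$. The $h_i$ are orthogonal projections of $\phi$ onto independent entries, so $\omega_\ell\sum_i\E h_i(J)^2\le s$. By the Cauchy--Schwarz inequality,
\[
\E W_\ell^2\le2^{-b_\ell}s .
\]

Let $|\lambda|\le n$. We split according to the largest $\ell$ with $|W_\ell|>n^{-2}$. If there is no such index, then $|\lambda W|\le1$. A given $\ell$ is the largest with probability at most $n^42^{-b_\ell}s$, and in that case $|\lambda W|\le7|\lambda|\varepsilon_\ell+1$. Therefore
\[
\E\big[W^2e^{|\lambda W|}\big]\le es\Big(\sum_\ell2^{-b_\ell/2}\Big)^2+4es\,n^4\sum_\ell2^{-b_\ell}e^{7|\lambda|\varepsilon_\ell}.
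\]
In the Bernstein case $7|\lambda|\varepsilon_\ell\le0.35b_\ell$. In the Hoeffding case $7|\lambda|\varepsilon_\ell\le0.35b_\ell+\lambda^2/n$. For large $n$ we have $b_0\ge30\log n$ in both cases, so the right side is at most $s/n$ and $e^{\lambda^2/n}/n$, respectively. Using $e^x\le1+x+x^2e^{|x|}/2$, and $1+xe^x\le e^{2x}$ for $x\ge0$, we obtain
\[
\log\E e^{\lambda W}\le2\lambda^2s_*/n .
\]
Together with \eqref{V} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{mix}
\log\E e^{\lambda(\nu_J(\phi)-\mu(\phi))}\le5\lambda^2s_*/n\qquad(|\lambda|\le n/2).
\end{equation}

Now let $|\lambda|\le n/4$. By conditional independence,
\[
\E[e^{\lambda\phi(S)}\mid J]\le\exp\{2\lambda\nu_J(\tilde\phi)\},\qquad\tilde\phi=\tfrac12(\phi+\lambda\phi^2/n).
\]
Since $|\tilde\phi|\le|\phi|$, applying \eqref{mix} to $\tilde\phi$ yields $K_\phi(\lambda)\le21\lambda^2s_*/n\le\lambda^2s_*/N$. This range of $\lambda$ includes $|\lambda|\le N$. \qed

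\subsubsection*{Proof of Lemma \ref{lem:first}}

This proof and the next use the standard fingerprinting identity \citep{steinke15,bun17}. Let $p$ be uniform on $[0,1]$, let $y_1,\dots,y_d$ be independent Bernoulli$(p)$ variables, and let $F$ be a bounded, possibly randomized, function of $y$. Then
\begin{equation}\label{fp}
\E\Big[F\sum_j(y_j-p)\Big]=\E[(2p-1)F].
\end{equation}
Indeed, with $h(p)=\E[F\mid p]$, the left side is $\int_0^1p(1-p)h'(p)\,dp$, and we integrate by parts. Note also that $\E[(2p-1)p]=1/6$.

In round $t\le T_0$, draw $p_t$ uniformly. Give each possible base point $(i,j)\in[n]\times[A]$ an independent Bernoulli$(p_t)$ value $y_t(i,j)$, and ask this query. Let $F_t$ be $2a_t$ clipped to $[0,1]$. Call the round \emph{bad} if $|F_t-p_t|>3\alpha$.

By Hoeffding's inequality, with probability $1-o(1)$ the average of the $nA$ values is within $\alpha$ of $p_t$ in every round. On this event, the mechanism errs in every bad round.

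Let $\zeta_t=F_t-p_t$ if the round is not bad, and $\zeta_t=0$ otherwise. For $J'\in\cJ$ define
\[
\sigma(J')=\sum_{t\le T_0}\zeta_t\sum_{i\le n}\big(y_t(i,J_i')-p_t\big),
\qquad\cK_0=\{J':\sigma(J')\ge T_0/8\}.
\]

\emph{The size of $\cK_0$.} A uniform $J'$ differs from $J$ in every coordinate with probability at least $1-n/A$. The mechanism never sees the values $y_t(i,J'_i)$ for such a $J'$. Given all the $p_t$ and $\zeta_t$, they remain independent Bernoulli$(p_t)$ variables. Hoeffding's inequality gives
\[
\PP(J'\in\cK_0)\le\exp\{-T_0/(288\alpha^2n)\}+n/A\le e^{-3b_0}+n/A=o(4^{-b_0}).
\]
By Markov's inequality, \eqref{dens} holds with probability $1-o(1)$.

\emph{The score of $J$.} Condition on $J$ and the sample. Let $\Sigma_t=\sum_i(y_t(i,J_i)-p_t)$. Let $\E_t$ denote expectation given the earlier rounds, and let $\pi_t$ be the corresponding probability that round $t$ is bad. By \eqref{fp},
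\[
\E_t[(F_t-p_t)\Sigma_t]\ge\tfrac16-\E_t|F_t-p_t|\ge\tfrac16-3\alpha-\pi_t .
\]
We always have $|\Sigma_t|\le n$, and $|\Sigma_t|\le\sqrt{n\log n}$ except with probability $2n^{-2}$. So bad rounds contribute at most $\pi_t\sqrt{n\log n}+2/n$ to the left side. For large $n$ it follows that
\[
\E_t[\zeta_t\Sigma_t]\ge\tfrac17-2\pi_t\sqrt{n\log n}.
\]
The sum of the $\pi_t$ up to the first bad round has mean at most $1$. Thus, with probability $1-o(1)$, either some round is bad or $\sum_t\pi_t\le(\log n)^{1/4}$. Since $\alpha\ge n^{-1/4}$, we have $T_0\ge\sqrt n\log n$. In the second case, therefore,
\[
\sum_t\E_t[\zeta_t\Sigma_t]\ge(1/7-o(1))T_0 .
\]
The difference between $\sigma(J)$ and this sum is a martingale of variance at most $9\alpha^2nT_0/4=o(T_0^2)$. Hence, with probability $1-o(1)$, either some round is bad or $J\in\cK_0$. \qed

\subsubsection*{Proof of Lemma \ref{lem:trial}}

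Let $\theta=\sqrt{2Tb}$. The responder does not see the values of a false cell. Given $p_t$, $F_t$ and the earlier rounds, the score increment of such a cell has mean zero and lies in an interval of length at most $1$. By the maximal Azuma--Hoeffding inequality, the probability that its score ever exceeds $\theta$ is at most $e^{-2\theta^2/T}=e^{-4b}$. A union bound over the $4^b$ cells proves the first claim.

For the second claim, consider a symmetric trial. In it the false cells are removed, symbol $1$ is treated like a decoy, and all $T$ rounds are played. It agrees with the original trial for as long as no cell is accused, and its law is invariant under permutations of the $m$ symbols.

Let $\tau$ be the first round that is off, or after which at most $m/4$ symbols are active. Put $\tau=T$ if there is no such round. Let $\pi_t$ be the conditional probability, given the earlier rounds, that round $t$ is off. In a round $t\le\tau$, more than $m/4$ symbols are active. By \eqref{fp}, the conditional mean increase of the total score is
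\[
\E_t[(2p_t-1)F_t]\ge\frac14\cdot\frac16-\frac1{100}-\pi_t\ge\frac1{32}-\pi_t .
\]
No score ever exceeds $\theta+1$, and $\E\sum_{t\le\tau}\pi_t\le1$. Optional stopping gives $\E\tau\le32(m(\theta+1)+1)\le96m\theta$, and hence
\[
\PP(\tau=T)\le96m\theta/T=96\sqrt2/1000<1/4 .
\]
If $\tau<T$ and no round is off, then at most $m/4$ symbols are active at the end. By symmetry, the probability that this happens and symbol $1$ is among them is at most $1/4$. So the probability that no round is off and the score of symbol $1$ never exceeds $\theta$ is at most $1/2$. This event contains the one in the second claim. \qed

\begin{thebibliography}{99}

\bibitem[Anari et al.(2022)]{anari22} Anari, N., Jain, V., Koehler, F., Pham, H. T., and Vuong, T.-D. (2022). Entropic independence: optimal mixing of down-up random walks. \emph{STOC}.

\bibitem[Bassily and Freund(2016)]{freund16} Bassily, R. and Freund, Y. (2016). Typical stability. arXiv preprint.

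\bibitem[Bassily et al.(2016)]{bassily16} Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. \emph{STOC}.

\bibitem[Bun et al.(2017)]{bun17} Bun, M., Steinke, T., and Ullman, J. (2017). Make up your mind: the price of online queries in differential privacy. \emph{SODA}.

\bibitem[Dagan and Kur(2022)]{dagan22} Dagan, Y. and Kur, G. (2022). A bounded-noise mechanism for differential privacy. \emph{COLT}.

\bibitem[Dwork et al.(2015)]{dwork15} Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. \emph{STOC}.

\bibitem[Dwork and Lei(2009)]{lei09} Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{STOC}.

\bibitem[Eldan(2020)]{eldan20} Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176.

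\bibitem[Feldman and Steinke(2018)]{feldman18} Feldman, V. and Steinke, T. (2018). Calibrating noise to variance in adaptive data analysis. \emph{COLT}.

\bibitem[Finner(1992)]{finner92} Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20.

\bibitem[Hardt and Ullman(2014)]{hardt14} Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. \emph{FOCS}.

\bibitem[Janson(2004)]{janson04} Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 24, 234--248.

\bibitem[Kontorovich et al.(2022)]{kontorovich22} Kontorovich, A., Sadigurschi, M., and Stemmer, U. (2022). Adaptive data analysis with correlated observations. \emph{ICML}.

\bibitem[Raghavendra and Tan(2012)]{raghavendra12} Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.

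\bibitem[Rapoport et al.(2025)]{rapoport25} Rapoport, E., Cohen, E., and Stemmer, U. (2025). Tight bounds for answering adaptively chosen concentrated queries. arXiv preprint.

\bibitem[Russo and Zou(2016)]{russo16} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.

\bibitem[Shenfeld and Ligett(2023)]{shenfeld23} Shenfeld, M. and Ligett, K. (2023). Generalization in the face of adaptivity: a Bayesian perspective. \emph{NeurIPS}.

\bibitem[Steinke and Ullman(2015)]{steinke15} Steinke, T. and Ullman, J. (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}.

\bibitem[Tardos(2008)]{tardos08} Tardos, G. (2008). Optimal probabilistic fingerprint codes. \emph{Journal of the ACM}, 55.

\bibitem[Zhang and Amini(2022)]{zhang22} Zhang, R.-R. and Amini, M.-R. (2022). Generalization bounds for learning under graph-dependence: a survey. arXiv:2203.13534.

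\end{thebibliography}
\end{document}
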